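# The Price of Unknown Demand in Online Allocation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gravin, Li, and Wang showed that a seller of one item can compete with the prophet without knowing the number of i.i.d. buyers, by observing their arrival times. We determine how much knowledge of the demand is worth in general online allocation, with additive welfare and an arbitrary downward-closed feasibility constraint. Buyers belong to $d$ observable segments with known valuation distributions. An adversary chooses the size of each segment, and arrival times are i.i.d. uniform. Against the optimal online policy that knows the sizes, the best ratio that can be guaranteed for all such problems is $\Theta(1/\sqrt d)$. If the seller is told that the online optimum is about $k$ times the largest expected value of a single buyer, the ratio is $\Theta(1/k+k/d)$ for $k\le 2d$ and $1-\Theta((d/k)^{1/3})$ for $k\ge 2d$.

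We also consider independent, non-identical visitors in a known fixed order, each of whom becomes a buyer with the same unknown probability. For every allocation problem of the above kind, one policy is $1/4$-competitive against the informed online optimum. No guarantee above $1/2$ is possible, even for one item. Our main tool is an online filter that turns a stream of unknown size into a stream with exactly a prescribed law.

## 1 Introduction

Prophet inequalities explain why simple online mechanisms work well in a wide range of markets, including matroid environments [19] and combinatorial auctions [8, 11]. These results assume that the seller knows what buyers are likely to want and also how many of them to expect. The second assumption matters: with no information about the length of the stream, no constant ratio is possible even for one item [15].

**Unknown Demand.** Gravin, Li, and Wang [14] proposed a way around this obstacle. A seller who knows how traffic is spread over time can read the demand off the clock, since early arrivals indicate a large market. They obtained constant competitive ratios for one item and i.i.d. buyers, and asked about several units and non-identical buyers.

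**General Markets.** We ask whether the clock can replace knowledge of the demand in *every* allocation problem. Three new difficulties arise. First, a single allocation may commit the seller to a plan that cannot be corrected later. Second, an algorithm designed for one demand carries no guarantee on a slightly different one. Third, with many kinds of buyers some estimates will be wrong, and an optimizer may favor exactly the buyers whose number was overestimated. We find the cost of these difficulties up to absolute constants.

### 1.1 Our Setting

There is a finite set $O$ of *outcomes* and a family of *feasible* multisets of outcomes. The family contains all singletons and is closed under deleting elements. A buyer has a valuation $v:O\to\mathbb R_{\ge0}$. When she arrives, the policy sees $v$ and irrevocably gives her one outcome or nothing. The assigned multiset must stay feasible, and the reward is the sum of the buyers' values. Multi-unit sales, matroids, matchings, knapsacks, and combinatorial auctions with arbitrary valuations are special cases.

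**Uniform arrivals.** There are $d$ *segments* with known valuation distributions $F_1,\dots,F_d$. An adversary chooses the *demand* $n=(n_1,\dots,n_d)\in\mathbb Z_{\ge0}^d\setminus\{0\}$. Each of the $n_j$ buyers of segment $j$ has a valuation drawn from $F_j$ and a uniform arrival time in $[0,1]$, all independently. The policy sees each buyer's time, segment, and valuation, but it does not know $n$. The model of [14] is the case of one item and $d=1$.

**Fixed-order arrivals.** Visitors $1,\dots,N$ come in a known order. Independently, visitor $i$ is a buyer with probability $p$, in which case her valuation is drawn from a known $F_i$. The policy sees whether each visitor is a buyer, but it does not know the *conversion rate* $p$. The case of a known $p=1$ is the classical prophet setting with non-identical buyers.

**Benchmarks.** We write $\mathsf{ON}$ for the expected reward of the optimal online policy that knows $n$ (or $p$), $\mathsf{OFF}$ for the expected offline optimum, and $\mathsf{ALG}$ for the expected reward of our policy. The ratio $\mathsf{ALG}/\mathsf{ON}$ isolates the loss caused by unknown demand. Multiplying it by any known-demand prophet inequality gives a guarantee against $\mathsf{OFF}$.

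Let $r_j=\mathbb E_{v\sim F_j}[\max_o v(o)]$. We assume that $r_j$ is finite and, without loss of generality, positive. Under uniform arrivals, put
$$M=M(n)=\max\{r_j:n_j>0\}.$$
We call $\mathsf{ON}(n)/M(n)\ge1$ the *thickness* of the market.

**Competitive ratios.** For uniform arrivals, define
$$\gamma(d)=\inf_{\text{problems with }d\text{ segments}}\ \sup_{\text{policies}}\ \inf_n\ \frac{\mathsf{ALG}(n)}{\mathsf{ON}(n)}.$$
For an integer $k\ge1$, define $\gamma(d,k)$ in the same way, with the last infimum restricted to demands of thickness in $[k,2k]$. Thus the policy may depend on $k$ in the definition of $\gamma(d,k)$. It has no information about the demand in the definition of $\gamma(d)$.

### 1.2 Related Work

The closest work is [14]. It proves a ratio of $(\ln 3)/2$ against $\mathsf{OFF}$ for one item, gives an FPTAS for the optimal policy, and separates unknown from known demand. We take from it the arrival model, the benchmark $\mathsf{ON}$, and the use of the first arrival as a one-point estimator. Uncertain horizons without a clock are studied in [1, 3, 13, 15]. Fischer and Schewior [12] study one item and a known number of values drawn from one of several candidate distributions. Ezra et al. [10] use an informed online benchmark to measure the value of knowing the arrival order.

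Under uniform arrivals, secretary algorithms already handle several structured problems with no prior information. Examples are matchings [17] and packing programs with large capacities [18]. Rubinstein [20] obtains polylogarithmic ratios for downward-closed constraints when each buyer can only be accepted or rejected. These results do not cover arbitrary outcomes or fixed orders. Bernasconi et al. [4] use simulation to transfer stochastic online learning algorithms to random order.

Several of our ingredients have precedents.

- Deleting and inserting points to change a *known* intensity is called super-thinning [7]. Our filter does this with the backward intensity, which does not depend on the demand.
- The filter is an analogue of the transformation $B_t-\int_0^t B_s\,ds/s$ of Brownian motion [16]. It rests on the exchangeability of a prefix, which is also used in [17, 18].
- Square-root guarantees for logarithmic objectives are familiar from proportional fairness [5].
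- Learning once from an initial sample is standard [9].
- Our thin-market lower bound adapts the idea of forced commitment from [2].

### 1.3 Our Results

**The price of unknown demand.** Our main result determines both ratios, with no logarithmic gaps.

**Theorem 1.1.** *Under uniform arrivals, $\gamma(d)=\Theta(1/\sqrt d)$. Moreover,*
$$\gamma(d,k)=\Theta\Big(\frac1k+\frac kd\Big)\quad\text{for }k\le 2d,\qquad 1-\gamma(d,k)=\Theta\Big(\big(d/k\big)^{1/3}\Big)\quad\text{for }k\ge 2d.$$
*All hidden constants are absolute.*

The bounds do not depend on the number of buyers, items, or outcomes. For $d=1$, every allocation problem in the arrival model of [14] loses only a constant factor to unknown demand. In general the hardest markets have intermediate thickness, $k\approx\sqrt d$.

If every $F_j$ is a point mass, then $\mathsf{ON}=\mathsf{OFF}$. Our hard instances are of this kind. The theorem therefore also gives tight bounds against the offline optimum for an adversarial multiset of requests of $d$ known types.

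Theorem 1.1 is information-theoretic and makes no claim about running time or incentives. Its constants are not optimized, and it does not improve the single-item constants of [14].

**Fixed order.** One unknown conversion rate also costs only a constant factor, however different the visitors are.

**Theorem 1.2.** *Under fixed-order arrivals, every allocation problem has a policy with $\mathsf{ALG}(p)\ge\mathsf{ON}(p)/4$ for all $p$. No constant larger than $1/2$ can be guaranteed, even for one item. If the visitors are partitioned into $d$ known segments, each with its own unknown rate, the optimal worst-case ratio is $\Theta(1/d)$.*

For example, [11, 19] now give a ratio of $1/8$ against the prophet for XOS auctions and matroids with an unknown conversion rate, and [8] gives a constant for subadditive auctions. We are not aware of an earlier constant in this model, even for one item.

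**A black-box reduction.** In the fixed-order model with one rate, we also convert any $\alpha$-competitive known-rate algorithm into an $\alpha/10$-competitive one, using a single call on a suffix of the visitors (Theorem 2.4). This reduction preserves efficiency and posted pricing.

## 2 One-Point Estimators for Fixed-Order Arrivals

Assume $p>0$, and let $T$ be the index of the first buyer. For the analysis we extend the sequence of visitors beyond $N$, so that $T$ is geometric with mean $1/p$. Both policies in this section use the estimate $q=1/T$.

Both also mix with the *greedy policy*, which gives the first buyer her favorite outcome. Greedy earns
$$\sum_{i=1}^N(1-p)^{i-1}p\,r_i.\tag{1}$$

### 2.1 A 1/4-competitive policy

Let $V_i^q(s)$ be the optimal reward from visitors $i,\dots,N$ when the rate is $q$ and the multiset $s$ has already been assigned. The optimal policy $\pi_q$ offers visitor $i$ each feasible outcome $o$ at the price
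$$c(o)=V^q_{i+1}(s)-V^q_{i+1}(s+o).$$
This price is nonnegative by downward closure. She takes an option of maximum utility, where receiving nothing has value and price zero. If $\Delta_i^q(s)\in[0,r_i]$ is her expected utility given that she is a buyer, then
$$V_i^q(s)=V_{i+1}^q(s)+q\Delta_i^q(s).$$

**Lemma 2.1.** *If the true rate is $p$, then $\pi_q$ started at $(i,s)$ earns at least $\min\{p/q,q/p\}\cdot V_i^p(s)$.*

*Proof.* Let $U_i(s)$ be its reward, and let $\rho=\min\{1,p/q\}$. We show $U_i\ge\rho V_i^q$ by backward induction. Writing $o$ for the buyer's choice,
$$U_i(s)\ \ge\ \rho V^q_{i+1}(s)+p\,\mathbb E[v(o)-\rho c(o)]\ \ge\ \rho V^q_{i+1}(s)+p\Delta^q_i(s)\ \ge\ \rho V_i^q(s).$$
In particular, $V_i^p\ge\min\{1,p/q\}V_i^q$. Exchanging $p$ and $q$ gives $V_i^q\ge\min\{1,q/p\}V_i^p$. Combining this with $U_i\ge\rho V_i^q$ proves the lemma. ∎

**Theorem 2.2.** *With probability $2/5$, run greedy. Otherwise reject the first buyer and follow $\pi_{1/T}$ from visitor $T+1$. This policy has $\mathsf{ALG}(p)\ge\mathsf{ON}(p)/4$ for every $p$.*

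*Proof.* Put $u_i=p\Delta_i^p(\emptyset)\le p\,r_i$. Then $\mathsf{ON}(p)=\sum_iu_i$ and $V^p_{T+1}(\emptyset)=\sum_{i>T}u_i$. By (1) and Lemma 2.1,
$$\mathsf{ALG}\ \ge\ \sum_iu_i\,\mathbb E\Big[\tfrac25\,\mathbb I[T\ge i]+\tfrac35\,\mathbb I[T<i]\min\big\{pT,\tfrac1{pT}\big\}\Big]\ \ge\ \tfrac35\,\mathbb E[\psi(pT)]\cdot\mathsf{ON},$$
where $\psi(z)=\min\{z,\,2/3,\,1-z/4\}$ and we used $1/z\ge1-z/4$.

Let $Z$ be $p$ times a sum of $T$ independent standard exponential variables. Then $Z$ is standard exponential and $\mathbb E[Z\mid T]=pT$. Since $\psi$ is concave,
$$\mathbb E[\psi(pT)]\ \ge\ \mathbb E[\psi(Z)]=1-e^{-2/3}-\tfrac14e^{-4/3}>0.42 .$$
Finally, $\frac35\cdot0.42>\frac14$. ∎

### 2.2 A black-box reduction

Lemma 2.1 uses the optimality of $\pi_q$. To run an arbitrary algorithm, we must give it exactly the input distribution it expects. The following filter does so without knowing $p$.

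Let $X_1,X_2,\dots$ be i.i.d. Bernoulli($p$), let $K_l=X_1+\dots+X_l$, and fix $q\in(0,1]$. Using a fresh coin at each step, define a bit $Y_l$ that equals one with probability
$$\min\Big\{1,\frac{ql}{K_l}\Big\}\ \text{ if }X_l=1,\qquad\qquad \frac{(ql-K_l)^+}{l-K_l}\ \text{ if }X_l=0.$$

**Lemma 2.3.** *For every $p$, the bits $Y_l$ are i.i.d. Bernoulli($q$), and*
$$\Pr[X_l=Y_l=1\mid Y_1,\dots,Y_{l-1}]=\mathbb E\big[\min\{q,K_l/l\}\big].$$

*Proof.* Suppose inductively that $Y_{<l}$ is independent of $K_{l-1}$. Since $X_l$ and the coin are fresh, $Y_{<l}$ is independent of $(K_l,X_l,Y_l)$.

Given $K_l$, the event $X_l=1$ has probability $K_l/l$. Hence
$$\Pr[X_l=Y_l=1\mid K_l]=\min\{q,K_l/l\},\qquad\Pr[X_l=0,\,Y_l=1\mid K_l]=(q-K_l/l)^+.$$
These probabilities sum to $q$. Thus $Y_{<l}$, $Y_l$, and $K_l$ are mutually independent. This continues the induction and gives both claims. ∎

**Theorem 2.4.** *Suppose that an algorithm $\mathcal A$ is $\alpha$-competitive against $\mathsf{OFF}$ on every suffix of the visitors and at every known rate. Then one call to $\mathcal A$, with at most one extra sample from each $F_i$, gives a policy that is $\alpha/10$-competitive against $\mathsf{OFF}(p)$ for every unknown $p$.*

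*Proof.* With probability $1/6$, run greedy. Otherwise, start the filter with $q=1/T$ at visitor $T+1$. Call a visitor a *virtual buyer* if her bit $Y$ equals one. If she is a real buyer, use her valuation. If she is not, draw a dummy valuation from her distribution. Run $\mathcal A$ with rate $q$ on the virtual input from visitors $i\ge2T$, and carry out only the assignments to real buyers. The result is feasible by downward closure.

Condition on $T$. By Lemma 2.3, $\mathcal A$ sees the correct distribution. Consider the visitor at filter position $l\ge T$. The fraction of $\mathcal A$'s expected reward from her that we actually collect is
$$\mathbb E\big[\min\{1,K_l/(ql)\}\big]\ \ge\ \mathbb E[\min\{1,K_T\}]=1-(1-p)^T.$$
The inequality is Jensen's, applied to $K_l/l=\mathbb E[K_T/T\mid K_l]$.

Let $u_i\le p\,r_i$ be the prophet's expected reward from visitor $i$ at rate $p$. Adding or randomly deleting buyers shows that the offline optimum of the suffix at rate $q$ is at least $\min\{1,q/p\}\sum_{i\ge2T}u_i$.

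Fix $i$, and put $y=\min\{\lfloor i/2\rfloor,\lfloor1/p\rfloor\}$ and $b=(1-p)^y$. For an independent copy $T'$ of $T$,
$$\mathbb E\big[\mathbb I[T\le y]\,(1-(1-p)^T)\big]=\Pr[T'\le T\le y]\ge(1-b)^2/2.$$
When $T\le y$, we have $i\ge 2T$ and $q\ge p$. So the coefficient of $u_i$ in our reward is at least
$$\tfrac16(1-p)^{i-1}+\tfrac{5\alpha}{12}(1-b)^2.$$

If $y=\lfloor i/2\rfloor$, then $(1-p)^{i-1}\ge b^2$, and the coefficient is at least $\alpha\big(b^2/6+5(1-b)^2/12\big)\ge5\alpha/42$. If $y=\lfloor1/p\rfloor$, then $b\le(y/(y+1))^y\le1/2$, and it is at least $5\alpha/48$. Both bounds exceed $\alpha/10$. ∎

The filter never inspects valuations. If $\mathcal A$ posts item prices, then so does the new policy. Greedy posts zero prices, and infinite prices are used for skipped buyers and for items taken by dummies.

## 3 Algorithm Description for Uniform Arrivals

Our algorithm estimates the demand, selects a policy for an artificial Poisson market, and then creates that market from the real buyers.

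**The filter.** Consider one stream, measure time from the moment the filter starts, and let $K(t)$ count its arrivals up to time $t$. The *filter of rate $q$* does two things.

- If the $i$-th buyer arrives at time $t$, it keeps her with probability $\min\{1,qt/i\}$.
- It creates dummy buyers at rate $(q-K(t)/t)^+$, with fresh valuations from the segment's distribution.

Kept buyers and dummies together are the *virtual buyers*.

**Plans.** For $x\in\mathbb R_{>0}^d$, the *Poisson market $x$* has independent Poisson arrivals on $[0,1]$, at rate $x_j$ for segment $j$. A policy for this market has a reward vector $w$, where $w_j$ is its expected reward from segment $j$. Let $P(x)$ be the closure of the set of these vectors, and call its elements *plans*. The set $P(x)$ is convex and compact, and every plan satisfies $0\le w_j\le x_jr_j$.

For any $\eta>0$, a plan can be implemented up to a factor $1-\eta$ in all coordinates. Our bounds have enough slack to absorb this, so we treat plans as attained.

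**Algorithm 1.** *Input:* $\varepsilon\in(0,1/3]$ and an objective $\Psi$.

1. Reject all buyers in $[0,\varepsilon]$. Let $m_j$ be the number of them in segment $j$.
2. Set $q_j=(m_j+1)/\varepsilon$ and $x_j=(1-2\varepsilon)q_j$.
3. Set $J=\{j:\ r_j\le r_l\text{ for some }l\text{ with }m_l>0\}$.
4. Choose a plan $w^*\in P(x)$ that maximizes $\Psi$.
5. At time $\varepsilon$, start an independent filter of rate $q_j$ for each segment $j$. Discard the output until time $2\varepsilon$.
6. Run the policy for $w^*$ on the virtual buyers in $(2\varepsilon,1]$, with time rescaled to $[0,1]$. Carry out its assignments to kept buyers, and reject all other real buyers.

The real allocation is a part of the virtual one, so it is feasible.

**Objectives.** For thick markets we use total welfare, $\Psi_{\rm lin}(w)=\sum_{j\in J}w_j$. For thin markets we fix $\tau\in(0,1]$ and use
$$\Psi_\tau(w)=\sum_{j\in J}\tau r_j\Big(\ln w_j+x_j\ln(\tau x_jr_j+w_j)\Big).$$
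The first logarithm spreads reward over the segments in $J$, including those not yet seen. The second favors large segments, but limits how far the plan relies on any one estimate.

Serving the first buyer of a random segment gives a plan with all coordinates positive. So $\Psi_\tau$ has a maximizer, and that maximizer is positive on $J$.

**The secretary policy.** Give each buyer of segment $j$ the score $r_j$, and break ties by independent random labels. Reject everyone until time $1/e$. Then give the first buyer who beats all earlier scores her favorite outcome.

For any positive number of uniform arrivals, this rule selects the highest score with probability at least $1/e$ [6]. The selection ignores valuations, so the policy earns at least $M/e$.

## 4 Algorithm Analysis

**Theorem 4.1 (Thin markets).** *With equal probabilities, run the secretary policy or Algorithm 1 with $\varepsilon=1/3$ and $\Psi_\tau$. There is an absolute constant $C\ge1$ such that, for every $n$,*
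$$\mathsf{ALG}\ge\frac M{2e}\qquad\text{and}\qquad\mathsf{ON}\le C\Big(\frac{\mathsf{ALG}}\tau+\tau dM\Big).$$

**Theorem 4.2 (Thick markets).** *For every $\varepsilon\in(0,1/3]$ and every $n$, Algorithm 1 with $\Psi_{\rm lin}$ satisfies*
$$\mathsf{ALG}\ge(1-5\varepsilon)\,\mathsf{ON}-5dM/\varepsilon^2.$$

These theorems imply all the positive statements of Theorem 1.1.

- Taking $\tau=1/\sqrt d$ gives $\mathsf{ON}\le C(1+2e)\sqrt d\cdot\mathsf{ALG}$ for every demand.
- If the thickness lies in $[k,2k]$, take $\tau=\min\{1,k/d\}/(2C)$. Then $C\tau dM\le\mathsf{ON}/2$, so $\mathsf{ALG}/\mathsf{ON}\ge\max\{\tau/(2C),\,1/(4ek)\}$.
- Taking $\varepsilon=(d/k)^{1/3}$ in Theorem 4.2 gives $\gamma(d,k)\ge1-10(d/k)^{1/3}$. This bound is trivial when $(d/k)^{1/3}>1/3$.

The two proofs share three steps.

**First Step.** We show that the filter is exact.

**Lemma 4.3 (Exact simulation).** *Apply the filter of rate $q$ to any fixed number of i.i.d. uniform arrivals on $[0,\ell]$. The set $Y$ of virtual arrival times is a Poisson process of rate $q$. Moreover, for every measurable $H\ge0$,*
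$$\mathbb E\sum_{t\text{ kept}}H\big(t,Y\cap[0,t)\big)=\int_0^\ell\mathbb E\Big[\min\Big\{q,\frac{K(t)}t\Big\}\Big]\cdot\mathbb E\big[H\big(t,Y\cap[0,t)\big)\big]\,dt.\tag{2}$$

*Proof.* We prove by induction on $i$ that, for every $t>0$, the filter turns $i$ uniform points in $[0,t]$ into a Poisson process of rate $q$ on $[0,t]$. The generating functional determines the law of a point process. So it suffices to show, for every measurable $f$ with values in $[0,1]$, that
$$L_i(t):=\mathbb E\prod_{y\in Y\cap[0,t]}(1-f(y))\quad\text{equals}\quad L(t):=\exp\Big(-q\int_0^tf\Big).$$
For $i=0$, the filter creates dummies at rate $q$, and the identity holds.

For $i\ge1$, put $a(s)=\min\{1,qs/i\}$ and $b(s)=(q-i/s)^+$. The last arrival time $s$ has density $is^{i-1}/t^i$. Given $s$, the other $i-1$ points are uniform on $[0,s]$. By induction,
$$L_i(t)=t^{-i}\int_0^t is^{i-1}L(s)\,\big(1-a(s)f(s)\big)\exp\Big(-\int_s^tbf\Big)\,ds.$$
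Since $q-b(s)=(i/s)\,a(s)$, the integrand is almost everywhere the derivative of the absolutely continuous function
$$s\mapsto s^iL(s)\exp\Big(-\int_s^tbf\Big).$$
Hence $L_i(t)=L(t)$.

For (2), note that the $i$-th arrival has density $(i/t)\Pr[K(t)=i]$ at time $t$. Given that it occurs at $t$, the earlier output is Poisson by the claim just proved for $i-1$ points. The arrival is kept independently with probability $\min\{1,qt/i\}$. Summing over $i$ and integrating over $t$ gives (2). ∎

**Second Step.** We show that an error in one segment's estimate affects only the reward from that segment. Let $m'_j$ be the number of segment-$j$ buyers in $(\varepsilon,2\varepsilon]$, and put
$$f_j=\min\Big\{1,\frac{m'_j}{m_j+1}\Big\}.$$

**Lemma 4.4.** *Algorithm 1 earns at least $\mathbb E\sum_jf_jw_j^*$.*

*Proof.* Condition on $m$, which fixes $q$ and $w^*$. The remaining arrival times are independent and uniform on $(\varepsilon,1]$. By Lemma 4.3, the plan faces exactly the Poisson market $x$.

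Let $g_j(t)$ be its expected reward from a segment-$j$ buyer arriving at time $t$ after a Poisson past. Then
$$w_j^*=q_j\int_{2\varepsilon}^1g_j(t)\,dt.$$
The other segments, all valuations, and the plan's coins are independent of the arrival times and the filter of segment $j$. We average over them and apply (2). The real reward from segment $j$ is therefore
$$\int_{2\varepsilon}^1g_j(t)\ \mathbb E\Big[\min\Big\{q_j,\frac{K_j(t)}{t-\varepsilon}\Big\}\Big]\,dt,$$
where $K_j(t)$ counts its arrivals in $(\varepsilon,t]$.

For $t\ge2\varepsilon$, we have $K_j(t)/(t-\varepsilon)=\mathbb E[m'_j/\varepsilon\mid K_j(t)]$. By Jensen's inequality, the expectation in the integral is at least $q_j\mathbb E[f_j\mid m]$. Summing over $j$ and averaging over $m$ finishes the proof. ∎

**Third Step.** We compare plans with the benchmark. Let $u_j\le n_jr_j$ be the expected reward from segment $j$ under an optimal policy that knows $n$. Thus $\mathsf{ON}=\sum_ju_j$. The following lemma is proved in Appendix A.

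**Lemma 4.5.** *For every $x$, there is a plan $w\in P(x)$ such that, for all $j$ with $n_j\ge1$ and all $\theta\in(0,1)$,*
$$w_j\ \ge\ \min\Big\{1,\frac{x_j}{n_j}\Big\}\Big(\theta u_j-\frac{3\theta^2r_j}{(1-\theta)^2}\Big).$$

Restricting attention to $J$ costs little:
$$r_j\le M\ \text{ for all }j\in J,\qquad\qquad\mathbb E\sum_{j\notin J}u_j\le M/\varepsilon.\tag{3}$$
The first statement follows from the definition of $J$. For the second, list the buyers in a fixed order of non-increasing $r_j$. Every buyer from a segment outside $J$ precedes all listed buyers who arrive in $[0,\varepsilon]$. So the expected number of such buyers is at most $\sum_{l\ge1}(1-\varepsilon)^l\le1/\varepsilon$. Finally, $u_j\le n_jM$.

### 4.1 Proof of Theorem 4.1

Here $x_j=m_j+1$. Call segment $j$ *reliable* if $f_j\ge1/4$, and put
$$S=\sum_{j\in J\text{ reliable}}w_j^*,\qquad\qquad B=\sum_{j\text{ unreliable}}x_j.$$
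Lemma 4.4 and the secretary guarantee give
$$\mathsf{ALG}\ge\mathbb E[S]/8+M/(2e).\tag{4}$$

**Claim 4.6.** *We have $\mathbb E[B]\le3d$. Moreover, let $G_j$ be the event that $j$ is reliable and $x_j\ge n_j/4$. There is an absolute constant $c_0>0$ such that $\Pr[G_j]\ge c_0$ whenever $n_j\ge1$.*

*Proof.* Condition on $s=m_j+m'_j$. Then $m'_j\sim\mathrm{Bin}(s,1/2)$, and unreliability implies $m'_j\le s/5$. By Hoeffding's inequality, segment $j$ contributes at most $(s+1)e^{-0.18s}\le3$ to $B$ in expectation.

The probability of $G_j$ depends only on $n_j$. It is positive for each $n_j\ge1$, because $G_j$ holds when $m_j=\lfloor(n_j-1)/2\rfloor$ and $m'_j=n_j-m_j$. It tends to one as $n_j\to\infty$, because $m_j/n_j$ and $m'_j/n_j$ converge to $1/3$ in probability. Its infimum is therefore positive. ∎

For $j\in J$, the partial derivative of $\Psi_\tau$ at $w^*$ is
$$y_j=\frac{\tau r_j}{w_j^*}+\frac{\tau x_jr_j}{\tau x_jr_j+w_j^*}.$$
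It satisfies $y_jw_j^*\le\tau r_j+\min\{w_j^*,\tau x_jr_j\}$. We bound the minimum by its first term for reliable segments and by its second term for the others.

Let $w$ be the plan from Lemma 4.5. First-order optimality of $w^*$ over the convex set $P(x)$, together with (3), gives
$$\sum_{j\in J}y_jw_j\ \le\ \sum_{j\in J}y_jw_j^*\ \le\ S+\tau M(d+B).\tag{5}$$

We claim that whenever $j\in J$ and $G_j$ holds,
$$u_j\le w_j^*/\tau+320\,y_jw_j.\tag{6}$$
This is clear if $w_j^*\ge\tau u_j$, so suppose that $w_j^*<\tau u_j$. Since $u_j\le n_jr_j\le4x_jr_j$,
$$y_j\ \ge\ \frac{r_j}{u_j}+\frac{x_jr_j}{x_jr_j+u_j}\ \ge\ \frac{r_j}{u_j}+\frac15\ \ge\ \frac{u_j+r_j}{5u_j}.$$
Now use Lemma 4.5 with $\theta=u_j/(8(u_j+r_j))\le1/8$. The subtracted term there is at most $4\theta^2r_j\le\theta u_j/2$. Hence
$$w_j\ \ge\ \frac14\cdot\frac{\theta u_j}2=\frac{u_j^2}{64(u_j+r_j)}.$$
Multiplying the last two bounds proves (6).

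Summing (6) and using (5), we obtain
$$\sum_{j\in J}\mathbb I[G_j]\,u_j\ \le\ 321\,S/\tau+320\,\tau M(d+B).$$
The numbers $u_j$ are deterministic. Taking expectations and applying Claim 4.6 and (3) gives
$$c_0\,\mathsf{ON}-3M\ \le\ 321\,\mathbb E[S]/\tau+1280\,\tau dM.$$
The theorem now follows from (4). ∎

### 4.2 Proof of Theorem 4.2

We first bound the loss in executing the plan. For $j\in J$ we have $w_j^*\le(m_j+1)M/\varepsilon$, so
$$f_jw_j^*\ \ge\ (1-\varepsilon)w_j^*-\frac M\varepsilon\big((1-\varepsilon)(m_j+1)-m'_j\big)^+.$$
Put $s=m_j+m'_j$ and $D=m_j-m'_j$, so that $\mathbb E[D^2\mid s]=s$. If $(1-\varepsilon)m_j-m'_j$ is positive, then $m_j>s/2$, and
$$(1-\varepsilon)m_j-m'_j\ \le\ D-\frac{\varepsilon s}2\ \le\ \frac{D^2}{2\varepsilon s}.$$
The positive part in the first display thus has expectation at most $1+1/(2\varepsilon)\le1/\varepsilon$. By Lemma 4.4,
$$\mathsf{ALG}\ \ge\ (1-\varepsilon)\,\mathbb E\sum_{j\in J}w_j^*-\frac{dM}{\varepsilon^2}.\tag{7}$$

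We next bound the value of the plan. For $n_j\ge1$, put $\beta_j=\min\{1,x_j/n_j\}$. The variable $m_j/(\varepsilon n_j)$ has mean one and variance at most $1/(\varepsilon n_j)$. Therefore
$$\mathbb E[\beta_j]\ \ge\ 1-2\varepsilon-\frac1{\sqrt{\varepsilon n_j}}\ \ge\ 1-3\varepsilon-\frac1{4\varepsilon^2n_j},$$
where the second step is the AM–GM inequality.

Lemma 4.5 with $\theta=1-\varepsilon$ gives a plan with $w_j\ge(1-\varepsilon)\beta_ju_j-3M/\varepsilon^2$. Using the optimality of $w^*$, the bound $u_j\le n_jM$, and (3),
$$\mathbb E\sum_{j\in J}w_j^*\ \ge\ (1-\varepsilon)(1-3\varepsilon)\,\mathsf{ON}-\frac{dM}{4\varepsilon^2}-\frac{3dM}{\varepsilon^2}-\frac M\varepsilon.$$
The three subtracted terms total at most $4dM/\varepsilon^2$. Substituting into (7) and using $(1-\varepsilon)^2(1-3\varepsilon)>1-5\varepsilon$ completes the proof. ∎

## 5 Separation from Known Demand

### 5.1 Uniform arrivals

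**Theorem 5.1.** *For $k\le d$, we have $\gamma(d,k)\le1/k+k/d$. In particular, $\gamma(d)\le3/\sqrt d$.*

*Proof.* The outcomes are the pairs $(j,A)$ with $j\in A\subseteq\{1,\dots,d\}$ and $|A|=k$. An allocation is feasible if its outcomes are distinct and share the same set $A$. A buyer of segment $j$ has value one for the outcomes $(j,\cdot)$ and zero for all others.

Choose $k$ segments uniformly at random, and give each of them one buyer. Then $\mathsf{ON}=k$ and $M=1$.

The first assignment of an uninformed policy fixes $A$. Suppose it is made to the $i$-th buyer. The later buyers form a uniform $(k-i)$-subset of the $d-i$ unseen segments, so in expectation at most $k^2/d$ of them lie in $A$. The average reward is thus at most $1+k^2/d$.

For the second statement, take $k=\lceil\sqrt d\rceil$. ∎

This instance can be written as a combinatorial auction. Create one item for each incompatible pair of outcomes, including each outcome paired with itself. Identify an outcome with the bundle of pairs that contain it.

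**Theorem 5.2.** *For $k\ge2d$, we have $\gamma(d,k)\le1-c\,(d/k)^{1/3}$, where $c>0$ is an absolute constant.*

The proof is in Appendix B. For $d<k\le2d$, the trivial bound $\gamma(d,k)\le1$ has the required order. This completes the proof of Theorem 1.1.

### 5.2 Fixed-order arrivals

**Theorem 5.3.** *For every $c>1/2$, there is a single-item instance on which no policy has $\mathsf{ALG}(p)\ge c\cdot\mathsf{ON}(p)$ for all $p$.*

*Proof.* Fix a small $a>0$. There are $N+1$ visitors. If visitor $i\le N$ is a buyer, her value is $v_i=a/(i+a)$. If the last visitor is a buyer, her value is one.

We integrate against the measure $d\mu=p^{a-2}\,dp$ on $(0,1]$. It has infinite mass, but $\int p\,d\mu=1/a$.

A history with $b\ge1$ buyers among the first $i\le N$ visitors has likelihood $\ell(p)=p^b(1-p)^{i-b}$. The Beta integral gives
$$\int p\,\ell\,d\mu=\frac{b-1+a}{i+a}\int\ell\,d\mu\ \ge\ v_i\int\ell\,d\mu,\tag{8}$$
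with equality for $b=1$. Thus replacing the reward of every early sale by $p$ cannot decrease the integral of an uninformed policy's reward. Waiting for the last visitor also earns at most $p$. Hence
$$\int\mathsf{ALG}\,d\mu\le1/a.$$

An informed policy can accept the first buyer $T$ if $T\le N$ and $v_T>p$, and otherwise wait for the last visitor. As $N\to\infty$, its reward increases to
$$\mathbb E[\max\{v_T,p\}]=p+\mathbb E[v_T]-\mathbb E[\min\{v_T,p\}].$$
Summing the equality case of (8) over $i$ gives $\int\mathbb E[v_T]\,d\mu=1/a$.

Also $\Pr[pT\le\sqrt a]\le\sqrt a$, and $v_T\le p\sqrt a$ outside this event. So $\mathbb E[\min\{v_T,p\}]\le2p\sqrt a$. By monotone convergence,
$$\liminf_{N\to\infty}\int\mathsf{ON}\,d\mu\ \ge\ \frac{2-2\sqrt a}a.$$
Choosing $a$ small and then $N$ large proves the theorem. ∎

**Several conversion rates.** It remains to prove the last statement of Theorem 1.2. Let $\mathsf{ON}_j$ be the informed optimum for segment $j$ alone. An informed policy can simulate the other segments, so $\mathsf{ON}\le\sum_j\mathsf{ON}_j$. Applying Theorem 2.2 to a uniformly random segment gives the ratio $1/(4d)$.

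For the converse we use increasing values, as in [15]. There is one item, and segment $i$ consists of a single visitor of value $L^i$. The first $l$ rates are one and the others are zero. A policy sells to visitor $i$ with the same probability $\sigma_i$ for all $l\ge i$, and $\sum_i\sigma_i\le1$. For an $l$ with $\sigma_l\le1/d$, its ratio is at most $1/d+1/L$. Letting $L\to\infty$ completes the proof of Theorem 1.2. ∎

## 6 Open Questions and Future Work

We determined the worst-case price of unknown demand for downward-closed allocation problems up to absolute constants. Several questions remain.

First, the optimal ratio for one unknown conversion rate lies between $1/4$ and $1/2$. We do not know its value, even for one item.

Second, our algorithm observes segment labels. Does the $\sqrt d$ bound survive when only valuations are visible and the distributions overlap?

Finally, the filter is easy to implement, but finding $w^*$ requires optimizing over online policies. It would be useful to identify the markets in which a comparable plan can be found in polynomial time and implemented by item prices.

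## A Proof of Lemma 4.5

The plan in this lemma may depend on $n$, so we can simulate the market with demand $n$ inside the Poisson market $x$.

In the market with demand $n$, let $R_j(t)$ be the number of segment-$j$ buyers who have not arrived before time $t$. The arrivals of segment $j$ form a Markov counting process with rate
$$\lambda_j(t)=R_j(t)/(1-t).$$

In the Poisson market, maintain virtual counts $R_j(t)$, starting from $n_j$. Keep a real buyer with probability $\min\{1,\lambda_j(t)/x_j\}$, and create dummies at rate $(\lambda_j(t)-x_j)^+$. The total virtual rate is $\lambda_j(t)$, so the virtual buyers have exactly the law of the market with demand $n$. Run the optimal informed policy on them, and carry out its assignments to real buyers. Let $w$ be the resulting plan.

Let $g_j(t)\in[0,r_j]$ be the expected reward from a segment-$j$ arrival at time $t$, given the past. Then
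$$u_j=\mathbb E\int_0^1g_j\lambda_j\,dt,\qquad\qquad w_j=\mathbb E\int_0^1g_j\min\{\lambda_j,x_j\}\,dt.$$
With $\beta=\min\{1,x_j/n_j\}$, we have
$$\min\{\lambda_j,x_j\}\ \ge\ \beta\min\{\lambda_j,n_j\}\ \ge\ \beta\theta\lambda_j\big(1-\mathbb I[\theta\lambda_j>n_j]\big).$$
Hence $w_j\ge\beta\theta(u_j-r_jQ)$, where
$$Q=\mathbb E\int_0^1\lambda_j\,\mathbb I[\theta\lambda_j>n_j]\,dt$$
is the expected number of virtual segment-$j$ arrivals at which $\theta\lambda_j>n_j$.

If the $i$-th buyer from the end arrives at time $1-s$, then $\lambda_j=i/s$ at that moment. She is counted in $Q$ only if the last $\theta i/n_j$ units of time contain at least $i$ arrivals. The number of those arrivals is binomial with mean $\theta i$. By the Chernoff bound, the event has probability at most $(\theta e^{1-\theta})^i$. Thus
$$Q\ \le\ \sum_{i\ge1}(\theta e^{1-\theta})^i=\frac\theta{e^{\theta-1}-\theta}\ \le\ \frac{3\theta}{(1-\theta)^2}.$$
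The last step uses $e^{-z}-1+z\ge z^2/2-z^3/6\ge z^2/3$ for $z=1-\theta\in(0,1)$. The plan does not depend on $\theta$, so the lemma follows. ∎

## B Proof of Theorem 5.2

Put $L=\lceil k/d\rceil\ge2$ and $h=\max\{1,\lfloor L^{2/3}/2\rfloor\}$. Then
$$h\le L/2,\qquad h^3\le L^2,\qquad h\ge L^{2/3}/4.$$

Each segment $j$ has its own two outcomes, $A_j$ and $B_j$. The seller may assign up to $L$ copies of $A_j$ or up to $L+h$ copies of $B_j$, but not both kinds. Segment-$j$ buyers value $A_j$ at $1$, value $B_j$ at $b=(L+h/2)/(L+h)$, and value all other outcomes at zero.

Independently for each $j$, choose $n_j$ uniformly from $\{L,L+h\}$, and call these cases *low* and *high*. The informed optimum earns $L$ from a low segment and $L+h/2$ from a high one. Thus $M=1$ and $\mathsf{ON}\in[dL,\,5dL/4]\subseteq[k,2k]$.

Fix a policy and a segment $j$. Put $t=h/L\le1/2$. Let $K$ count the arrivals of this segment by time $t$, and let $E$ be the event that some copy of $A_j$ is assigned by time $t$.

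- In the high case, $E$ causes a loss of at least $h/2$ in this segment.
- In the low case, suppose that $K\ge h$ and $E$ fails. If the policy later uses $A_j$, it has lost the first $K$ buyers. Otherwise it earns at most $bL\le L-h/3$. Either way, the loss is at least $h/3$.

Given $K=i\le L$, all observations up to time $t$ have the same law in both cases. So the conditional probability of $E$ is the same as well. For $h\le i\le L$,
$$\frac{\Pr_{\rm high}[K=i]}{\Pr_{\rm low}[K=i]}=(1-t)^h\prod_{l=1}^h\frac{L+l}{L+l-i}\ \ge\ (1-t^2)^h\ \ge\ e^{-2h^3/L^2}\ \ge\ e^{-2}.$$
In the low case, $K$ is binomial with integer mean $h$, which is therefore also a median. Consequently,
$$\Pr_{\rm high}[E]+\Pr_{\rm low}[\overline E,\ K\ge h]\ \ge\ e^{-2}\Pr_{\rm low}[K\ge h]\ \ge\ e^{-2}/2.$$

Losses are never negative, so each segment loses at least $h/(12e^2)$ in expectation. Since $\mathsf{ON}\le5dL/4$, some demand in the support has relative loss at least
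$$\frac h{15e^2L}\ \ge\ \frac{L^{-1/3}}{60e^2}.$$
Finally, $L\le3k/(2d)$, which proves the theorem. ∎
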